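\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,empheq}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSb}{\bar{\mathcal{S}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Problem Statement}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{From Gaussian to Arbitrary Matrices:\\ The Limit of Convex Robust Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-4em}
\begin{abstract}
A fusion center can recover an unknown vector from partly unreliable sensors by minimizing the sum of the per-sensor residual norms. Let $\beta$ be the fraction of reliable sensors, and $\gamma$ the number of unknowns per measurement. For Gaussian matrices and long measurement blocks, this solver is known to withstand arbitrary faults if $\beta>(1+\sqrt{\gamma})/2$, although the vector is identifiable already at $\beta=(1+\gamma)/2$. This work asks whether a designed network can close any part of the gap, and proves that asymptotically it cannot. If $\beta<(1+\sqrt{\gamma})/2$, then for every matrix, every block length, and every choice of convex per-sensor costs, all but an exponentially small fraction of the fault patterns admit data on which the solver fails. Likewise, tolerating $t$ faults among $k$ sensors takes $4t(1-t/k)-O(\sqrt{t\log t})$ redundant sensors. The factor of four that Gaussian matrices need for uniform block-sparse recovery is therefore optimal among all matrices. The proof constructs, in an arbitrary subspace, a random vector whose blocks carry prescribed independent gains. The same construction determines the largest rate at which the sum of $p$-th powers of the residual norms can succeed, for each $0<p\leq 1$. Gaussian matrices attain this rate too.
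\end{abstract}

\section{Introduction}\label{sec:intro}
Sensor networks are built with redundancy so that they remain useful when some nodes fail or are tampered with. In the \emph{robust sensing} (RS) model of Kekatos and Giannakis \cite{KG11}, each of $k$ sensors reports $m$ linear measurements of an unknown $n$-dimensional vector. An unknown fraction $\beta$ of the reports are correct, and the rest are arbitrary. Writing $\gamma:=n/(km)$ for the \emph{rate}, two conditions emerge in \cite{KG11}:\\
(c1) Identifiability under all such faults requires $\beta\geq(1+\gamma)/2$; and\\
(c2) Minimizing the sum of the Euclidean residual norms recovers the vector if $\beta>(1+\sqrt{\gamma})/2$, provided that the sensing matrix is Gaussian and $m$ is large enough.

The difference is substantial. If $30\%$ of the sensors may fail, (c1) calls for $2.5$ measurements per unknown, and (c2) for $6.25$. The square root comes from a Gaussian comparison inequality, so one may suspect the matrix rather than the solver. A network designer can choose structured matrices, weigh the sensors unequally, and give each of them its own norm. Whether any of this helps is the subject of the present paper.

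The question has an equivalent form in compressive sampling (CS), where a vector having $t=(1-\beta)k$ nonzero blocks is sought from $M=km-n$ linear equations by $\ell_2/\ell_1$ minimization \cite{SPH09}, \cite{KG11}. There, (c1) reads $M\geq 2tm$, while (c2) reads $M>4t(1-t/k)m$, which is the long-block strong threshold of \cite{St09}. Available converses are of two kinds. Sharp ones, such as \cite{St13}, concern a random ensemble and do not constrain other matrices. Those valid for all matrices rest mostly on packing arguments, and determine $M$ up to constant factors; see \cite{LN06}, \cite{FPRU10} for $m=1$, and \cite{ADR16}, \cite{DU18} for blocks. For instance, the term proportional to $m$ in \cite[Th.~2.4]{ADR16} is about $0.045\,tm$. For $m=1$ and $n\geq 2$, the bound $M\geq 3t-1$ follows from \cite{MS68} through the link with centrally symmetric polytopes \cite{Do06}. For long blocks, no published bound valid for all matrices appears to improve on $M\geq 2tm$.

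The first contribution of this work is a construction that applies to every subspace (Section~\ref{sec:gains}). Given independent random gains, one per sensor, it produces a vector in the subspace whose $i$-th block equals the $i$-th gain times a vector independent of that gain. The vector is spread over many sensors as long as the variability of the gains, suitably measured, is smaller than the rate.

The second contribution is a converse matching (c2) (Section~\ref{sec:convex}). It holds for all matrices, block lengths, and per-sensor norms, and even when the faulty sensors are selected at random. In CS terms, it raises the lower bound on $M/m$ from $2t$ to $4t(1-t/k)-O(\sqrt{t\log t})$, whose leading term is exact. It extends to all convex costs that are sums over sensors, and to the logarithmic and Huber-type estimators of \cite{KG11}.

The third contribution concerns the non-convex cost formed by the $p$-th powers of the residual norms (Section~\ref{sec:concave}). The largest rate over all designs is found for each $p\in(0,1]$. It is always attained by Gaussian matrices, and always falls short of (c1). Section~\ref{sec:conclusions} lists what remains open.

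\emph{Notation:} Vectors and matrices are in boldface, and sets in calligraphic type. The sensors are indexed by $\mathcal{I}:=\{1,\ldots,k\}$, and $\cSb:=\mathcal{I}\setminus\cS$. A vector $\bv\in\mathbb{R}^{km}$ consists of blocks $\bv_i\in\mathbb{R}^m$, and $\bv_{\cS}$ collects those indexed by $\cS$; the same convention applies to row blocks of matrices. Logarithms are natural.

\section{Preliminaries and Problem Statement}\label{sec:problem}
A \emph{design} consists of a matrix $\bA\in\mathbb{R}^{km\times n}$ of rank $n\geq 1$, with row blocks $\bA_i\in\mathbb{R}^{m\times n}$, and of $k$ arbitrary norms $\|\cdot\|_{(i)}$ on $\mathbb{R}^m$. No relation between $m$ and $k$ is assumed. The data $\bb$ satisfy $\bb_{\cS}=\bA_{\cS}\bx_0$ for the unknown vector $\bx_0$ and the unknown set $\cS$ of reliable sensors. For an exponent $p\in(0,1]$, consider the solver
\begin{empheq}[box=\fbox]{align}\tag{$Q_p$}\label{eq:Qp}
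\min_{\bx}~\sum_{i=1}^k\|\bb_i-\bA_i\bx\|_{(i)}^p.
\end{empheq}
With $p=1$ and Euclidean norms, this is problem $(P_1)$ of \cite{KG11}. A set $\cS$ will be called \emph{safe} if
\begin{equation}\label{eq:safe}
\sum_{i\in\cS}\|\bv_i\|_{(i)}^p\geq\sum_{i\in\cSb}\|\bv_i\|_{(i)}^p\quad\textrm{for all }\bv\in\range(\bA).
\end{equation}
The name is justified by the following standard fact; cf. \cite[Th.~1]{KG11}, \cite{SPH09}, \cite{GN07}.

\begin{lemma}\label{le:safe}
Vector $\bx_0$ minimizes \eqref{eq:Qp} for every $\bb$ with $\bb_{\cS}=\bA_{\cS}\bx_0$ if and only if $\cS$ is safe. If \eqref{eq:safe} is strict for all $\bv\neq\mathbf{0}$, there is no other minimizer.
\end{lemma}

\begin{IEEEproof}
Let $\bv=\bA\bu$. Since $\|\cdot\|_{(i)}^p$ is subadditive, moving from $\bx_0$ to $\bx_0+\bu$ raises the cost by at least the left side of \eqref{eq:safe} minus its right side. Equality holds when $\bb_{\cSb}=\bA_{\cSb}(\bx_0+\bu)$.
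\end{IEEEproof}

\begin{definition}[Largest robust rate]\label{def:rate}
Given $\beta\in(1/2,1)$ and $p\in(0,1]$, find the supremum $\gamma_p(\beta)$ of all $\gamma_0$ with the following property: for arbitrarily large $k$, some design with $k$ sensors and rate at least $\gamma_0$ renders every set of $\lceil\beta k\rceil$ sensors safe.
\end{definition}

The converses will in fact bound the fraction $\phi(s)$ of safe sets among those of cardinality $s$. The set $\mathcal{I}$ is safe, and so is every superset of a safe set. Hence $\phi$ is non-decreasing. If $\cS$ includes each sensor independently with the same probability, it follows that
\begin{equation}\label{eq:fraction}
\phi(s)\Pr(|\cS|\geq s)\leq\Pr(\cS\textrm{ is safe}).
\end{equation}
Finally, define the \emph{deficiency} $d(\cS)$ as the smallest number of sensors that must be added to $\cS$ to make it safe. Inserting or deleting one sensor changes $d(\cS)$ by at most one.

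\section{Range Space Vectors with Prescribed Gains}\label{sec:gains}
To violate \eqref{eq:safe}, a vector in $\range(\bA)$ must be large on $\cSb$ and small on $\cS$. Nothing can be promised for one given $\cS$, because the design may favor it. The approach here is to draw $\cS$ at random, and to couple the vectors used for different sets.

\subsection{The Construction}
Replacing $\bA_i$ by $\mathbf{T}_i\bA_i$ and $\|\cdot\|_{(i)}$ by $\|\mathbf{T}_i^{-1}\cdot\|_{(i)}$, for invertible $\mathbf{T}_i$, does not alter the safe sets. It is thus assumed in this section that the Euclidean unit ball is the ellipsoid of largest volume within the unit ball of each $\|\cdot\|_{(i)}$. John's theorem \cite[Th.~3.1]{Ba97} then provides finitely many points $\bz_l$ common to the two unit spheres, and weights $c_l>0$, with $\sum_l c_l\bz_l\bz_l^T=\mathbf{I}_m$. A hyperplane supporting the outer ball at $\bz_l$ also supports the inner one, so $|\bz_l^T\bz|\leq\|\bz\|_{(i)}$ for all $\bz$. Let $\bg_i$ take each of the values $\pm\bz_l$ with probability $c_l/(2m)$, independently across sensors. The stacked vector $\bg$ satisfies
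\begin{equation}\label{eq:john}
\E[\bg\bg^T]=\frac{1}{m}\mathbf{I}_{km},\qquad \bg_i^T\bz\leq\|\bz\|_{(i)}\leq\|\bz\|_2\quad\textrm{for all }\bz\textrm{ and }i.
\end{equation}
For Euclidean norms, $\bg_i$ can simply be a random coordinate vector with a random sign.

A \emph{gain} is a non-negative random variable $R$ that takes finitely many values and has positive mean. Its variability will be measured by
\begin{equation}\label{eq:q}
q:=1-\frac{(\E[R])^2}{\E[R^2]}\in[0,1).
\end{equation}

\begin{lemma}[Prescribed gains]\label{le:gains}
Let $R_1,\ldots,R_k$ be independent copies of $R$, also independent of $\bg$. There exist a number $\mu\geq(\gamma-q)k$ and a vector $\bv\in\range(\bA)$, which is a function of $(\bg,R_1,\ldots,R_k)$, such that:\\
(a) for every $i$, it holds that $\bv_i=R_i\mathbf{y}_i$, where $\mathbf{y}_i$ is a function of $\bg$ and $\{R_j\}_{j\neq i}$ only; and\\
(b) $\E\big[\sum_i\|\bv_i\|_{(i)}\big]\geq\mu$, whereas $\E\big[\sum_i\|\bv_i\|_{(i)}^2\big]\leq\mu$.
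\end{lemma}

\begin{IEEEproof}
The statement is unaffected by scaling $R$, so assume that $\E[R]=\E[R^2]=1-q$. Then
\begin{equation}\label{eq:moments}
\E[R(1-R)]=0,\qquad \E[1-R]=\E[(1-R)^2]=q.
\end{equation}
For $\cB\subseteq\mathcal{I}$, define
\begin{equation*}
\psi_{\cB}:=\prod_{j\in\cB}(1-R_j)\prod_{j\notin\cB}R_j,\qquad \pi_{\cB}:=q^{|\cB|}(1-q)^{k-|\cB|}.
\end{equation*}
Independence and \eqref{eq:moments} give
\begin{equation}\label{eq:orthogonal}
\E[\psi_{\cB}]=\E[\psi_{\cB}^2]=\pi_{\cB},\qquad \E[\psi_{\cB}\psi_{\cB'}]=0\quad\textrm{for }\cB\neq\cB'.
\end{equation}
Let $\mathbf{P}_{\cB}$ be the orthogonal projector onto the subspace of those vectors in $\range(\bA)$ whose blocks indexed by $\cB$ vanish. Counting dimensions shows that $\trace(\mathbf{P}_{\cB})\geq n-m|\cB|$. Set
\begin{equation}\label{eq:v}
\bv:=\sum_{\cB\subseteq\mathcal{I}}\psi_{\cB}\,\mathbf{P}_{\cB}\,\bg,\qquad
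\mu:=\frac{1}{m}\sum_{\cB\subseteq\mathcal{I}}\pi_{\cB}\trace(\mathbf{P}_{\cB}).
\end{equation}
Since $\sum_{\cB}\pi_{\cB}=1$ and $\sum_{\cB}\pi_{\cB}|\cB|=qk$, it holds that $\mu\geq n/m-qk=(\gamma-q)k$.

The terms of \eqref{eq:v} with $i\in\cB$ do not contribute to $\bv_i$. In every other term, $\psi_{\cB}$ equals $R_i$ times a function of the remaining gains. This proves (a). For (b), combine \eqref{eq:john} with \eqref{eq:orthogonal} to obtain
\begin{align*}
\E\Big[\sum_i\|\bv_i\|_{(i)}\Big]&\geq\E[\bg^T\bv]=\sum_{\cB}\pi_{\cB}\,\E[\bg^T\mathbf{P}_{\cB}\bg]=\mu,\\
\E\Big[\sum_i\|\bv_i\|_{(i)}^2\Big]&\leq\E[\|\bv\|_2^2]=\sum_{\cB}\pi_{\cB}\,\E[\|\mathbf{P}_{\cB}\bg\|_2^2]=\mu
\end{align*}
as claimed.
\end{IEEEproof}

\begin{remark}[Roles of (a) and (b)]
Property (a) is an identity between vectors, which is why the choice of norms will not matter. By itself it is easy to meet: any fixed vector in $\range(\bA)$ multiplied by $\prod_jR_j$ will do. The mean of that product, however, is carried by exponentially rare outcomes of the gains. Property (b) rules this out when $q<\gamma$. The functions $\psi_{\cB}$ form an orthogonal product system of the kind used in Fourier analysis on product spaces \cite[Ch.~8]{OD14}.
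\end{remark}

\subsection{From Gains to Unsafe Sets}
The gain of a sensor is now tied to its status $\sigma_i\in\{+1,-1\}$, where $+1$ means reliable.

\begin{lemma}[Deficiency bound]\label{le:deficiency}
Let $(\sigma_i,R_i)$, $i\in\mathcal{I}$, be independent copies of a pair $(\sigma,R)$ for which $q<\gamma$ and
\begin{equation}\label{eq:tilt}
\E[\sigma R^p]=-\theta\,\E[R^p]\quad\textrm{with }\theta\in(0,1].
\end{equation}
For every design of rate $\gamma$, the set $\cS:=\{i:\sigma_i=+1\}$ satisfies
\begin{equation}\label{eq:deficiency}
\E[d(\cS)]\geq\frac{\theta^2(\gamma-q)}{4}\,k,\qquad
\Pr(\cS\textrm{ is safe})\leq\exp\left(-\frac{\theta^4(\gamma-q)^2}{8}\,k\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Draw $\bg$ independently of all the pairs, take $\bv$ and $\mu>0$ from Lemma~\ref{le:gains}, and write $r_i:=\|\bv_i\|_{(i)}$. By (a), $r_i^p=R_i^p\|\mathbf{y}_i\|_{(i)}^p$ with $\mathbf{y}_i$ independent of $(\sigma_i,R_i)$. Hence \eqref{eq:tilt} implies
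\begin{equation}\label{eq:identity}
\E\Big[\sum_i\sigma_ir_i^p\Big]=-\theta\,\E\Big[\sum_ir_i^p\Big].
\end{equation}
H\"older's inequality, applied jointly to the sum and the expectation, gives
\begin{equation*}
\Big(\E\Big[\sum_ir_i\Big]\Big)^{2-p}\leq\E\Big[\sum_ir_i^p\Big]\Big(\E\Big[\sum_ir_i^2\Big]\Big)^{1-p}
\end{equation*}
so that $\E[\sum_ir_i^p]\geq\mu$ by (b).

For each $\cS$, fix a set $\mathcal{J}\subseteq\cSb$ of cardinality $d(\cS)$ such that $\cS\cup\mathcal{J}$ is safe. Condition \eqref{eq:safe} for $\cS\cup\mathcal{J}$ reads $-\sum_i\sigma_ir_i^p\leq2\sum_{i\in\mathcal{J}}r_i^p$. Taking expectations, and using \eqref{eq:identity}, H\"older's inequality, and (b), yields
\begin{equation*}
\theta\mu\leq2\,\E\Big[\sum_{i\in\mathcal{J}}r_i^p\Big]\leq2\big(\E[d(\cS)]\big)^{1-p/2}\mu^{p/2}.
\end{equation*}
Therefore $\E[d(\cS)]\geq(\theta/2)^{2/(2-p)}\mu\geq\theta^2\mu/4$, which gives the first claim.

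McDiarmid's inequality \cite{Mc89} states that a function of $k$ independent variables, each of which affects it by at most one, lies $a>0$ or more below its mean with probability at most $e^{-2a^2/k}$. Applying it to $d(\cS)$ with $a=\E[d(\cS)]$ gives the second claim.
\end{IEEEproof}

The last step, from a large Hamming distance to a small probability, is the blowing-up idea behind strong converses in information theory \cite{AGK76}.

\section{Limits of Convex Solvers}\label{sec:convex}
Throughout this section, $p=1$ and $\beta^{\star}:=(1+\sqrt{\gamma})/2$.

\subsection{Probability Bound}
\begin{theorem}[Converse for all designs]\label{th:main}
Consider any design of rate $\gamma$, and an integer $s\geq k/2$. If $\beta:=s/k$ satisfies
\begin{equation}\label{eq:below}
\beta<\frac{1+\sqrt{\gamma}}{2}
\end{equation}
then the fraction of safe sets among those of cardinality $s$ obeys
\begin{equation}\label{eq:main}
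\phi(s)\leq2\exp\left(-\frac{\gamma(\beta^{\star}-\beta)^6}{4}\,k\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let first $\beta$ be any real number in $[1/2,\beta^{\star})$. Put $\theta:=\beta^{\star}-\beta$ and $\omega:=2\beta-1\geq0$, so that $\omega+2\theta=\sqrt{\gamma}$. Choose
\begin{equation*}
(\sigma,R)=\left\{\begin{array}{ll}
\left(+1,~\frac{1-\theta}{\beta}\right)&\textrm{with probability }\beta\\[1mm]
\left(-1,~\frac{1+\theta}{1-\beta}\right)&\textrm{with probability }1-\beta.
\end{array}\right.
\end{equation*}
Then $\E[R]=2$ and $\E[\sigma R]=-2\theta$, so \eqref{eq:tilt} holds. Moreover, $\E[R^2]=4(1+\theta^2+2\theta\omega)/(1-\omega^2)$, and hence
\begin{equation*}
q=\frac{(\omega+\theta)^2}{1+\theta^2+2\theta\omega}\leq(\sqrt{\gamma}-\theta)^2.
\end{equation*}
Because $\theta\leq\sqrt{\gamma}/2$, it follows that $\gamma-q\geq\theta(2\sqrt{\gamma}-\theta)\geq\frac{3}{2}\theta\sqrt{\gamma}$. Lemma~\ref{le:deficiency} now provides
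\begin{equation}\label{eq:p1}
\E[d(\cS)]\geq\frac{3}{8}\sqrt{\gamma}\,\theta^3k,\qquad\Pr(\cS\textrm{ is safe})\leq e^{-9\gamma\theta^6k/32}\leq e^{-\gamma\theta^6k/4}.
\end{equation}
When $\beta k=s$ is an integer, it is a median of the binomial variable $|\cS|$ \cite{KB80}. Thus $\Pr(|\cS|\geq s)\geq1/2$, and \eqref{eq:fraction} completes the proof.
\end{IEEEproof}

Together with (c2), Theorem~\ref{th:main} solves Problem Statement~\ref{def:rate} for the convex solver:
\begin{equation}\label{eq:gamma1}
\gamma_1(\beta)=(2\beta-1)^2.
\end{equation}
Below this rate, a Gaussian matrix with long blocks handles every fault pattern. Above it, no design handles more than an exponentially small fraction of them. In particular, an attacker who controls the reported values need not choose which sensors to capture.

\subsection{The Number of Redundant Sensors}
The quantity $k-n/m$ counts the sensors deployed in excess of those needed without faults. The next bound on it has an error term that depends on the number of faults alone, so it stays informative when $t\ll k$.

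\begin{theorem}[Redundancy]\label{th:redundancy}
Let $1\leq t\leq k/2$. If every set of $k-t$ sensors of a design is safe, then
\begin{equation}\label{eq:redundancy}
k-\frac{n}{m}\geq4t\left(1-\frac{t}{k}\right)-16\sqrt{t\log(2t)}-9.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $t^{\star}:=k(1-\beta^{\star})$. It is shown first that
\begin{equation}\label{eq:tstar}
t\leq t^{\star}+2+\sqrt{8t\log k}.
\end{equation}
It suffices to consider $t>t^{\star}+2$. Then $\beta:=\beta^{\star}-2/k$ exceeds $1/2$, so \eqref{eq:p1} applies with $\theta=2/k$. As $\sqrt{\gamma}\geq2\theta$, it gives $\E[d(\cS)]\geq12k^{-3}$. But $d(\cS)\leq k$ always, and $d(\cS)=0$ whenever $|\cSb|\leq t$. Consequently,
\begin{equation*}
k^{-4}\leq\Pr(|\cSb|\geq t)\leq\exp\left(-\frac{(t-t^{\star}-2)^2}{2t}\right)
\end{equation*}
where the second step is the Chernoff bound for a binomial variable of mean $t^{\star}+2<t$. This establishes \eqref{eq:tstar}.

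The function $4z(1-z/k)$ is increasing on $[0,k/2]$, has slope at most $4$, and equals $k-n/m$ at $z=t^{\star}$. Hence
\begin{equation}\label{eq:withk}
k-\frac{n}{m}\geq4t\left(1-\frac{t}{k}\right)-4\sqrt{8t\log k}-8.
\end{equation}
If $k\leq4t^2$, then $4\sqrt{8t\log k}\leq16\sqrt{t\log(2t)}$, and \eqref{eq:redundancy} follows.

If $k>k':=4t^2$, shorten the design as one shortens a code: keep the vectors of $\range(\bA)$ that vanish on the last $k-k'$ blocks, and delete those blocks. The resulting subspace has dimension $n'\geq n-m(k-k')$, so $k-n/m\geq k'-n'/m$. If $n'=0$, this is at least $4t$. Otherwise, the subspace defines a design with $k'$ sensors in which every set of $k'-t$ sensors is safe. Applying \eqref{eq:withk} to it, with $4t(1-t/k')=4t-1$, proves \eqref{eq:redundancy}.
\end{IEEEproof}

\begin{remark}[Block-sparse signal reconstruction]
Suppose that for a matrix $\mathbf{C}\in\mathbb{R}^{M\times km}$, every vector $\mathbf{e}$ with at most $t\leq k/2$ nonzero blocks minimizes $\sum_i\|\mathbf{r}_i\|_{(i)}$ subject to $\mathbf{C}\mathbf{r}=\mathbf{C}\mathbf{e}$. Splitting a null vector of $\mathbf{C}$ into its parts on $\cS$ and $\cSb$ shows that the null space obeys \eqref{eq:safe} whenever $|\cSb|=t$. Its dimension is at least $km-M$, so $M/m$ is at least the right side of \eqref{eq:redundancy}. For $1\ll t\ll k$, every matrix thus needs $4-o(1)$ measurements per nonzero entry. By (c2), the constant cannot be increased. For short blocks and very large $k/t$, the bounds of order $t\log(k/t)$ in \cite{FPRU10}, \cite{ADR16} remain the stronger ones.
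\end{remark}

\begin{remark}[The correction term]
The constants $16$ and $9$ have not been optimized, but some correction is necessary. If $k=2t+1$, all $\bA_i=\mathbf{I}_m$, and the norms are Euclidean, then every majority is safe. The redundancy is $2t$, whereas $4t(1-t/k)=2t+2t/(2t+1)$.
\end{remark}

\subsection{Other Per-Sensor Costs}
Symmetry and homogeneity of the costs are not essential. Let $f_i:\mathbb{R}^m\rightarrow\mathbb{R}$ be convex, with $f_i(\bz)>f_i(\mathbf{0})=0$ for $\bz\neq\mathbf{0}$. Call $\cS$ \emph{exact} if $\bx_0$ minimizes $\sum_if_i(\bb_i-\bA_i\bx)$ whenever $\bb_{\cS}=\bA_{\cS}\bx_0$.

\begin{proposition}\label{pr:convex}
For any such costs and any $\bA$ of rank $n$, there is a design with the same $(k,m,n)$ in which all exact sets are safe. Hence Theorems~\ref{th:main} and~\ref{th:redundancy} hold with ``exact'' in place of ``safe.''
\end{proposition}

\begin{IEEEproof}
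The proof is given in the Appendix.
\end{IEEEproof}

Two further estimators of \cite{KG11} inherit the converse. Problem $(P_2)$ there minimizes $\sum_i\log(\|\bb_i-\bA_i\bx\|_2+\delta)$ for some $\delta>0$. Problem $(P_3)$ amounts to minimizing $\sum_iH(\|\bb_i-\bA_i\bx\|_2)$, where $H$ is Huber's function with cutoff $\lambda>0$, for which $\lambda r-\lambda^2/2\leq H(r)\leq\lambda r$. The scaling argument below is familiar from the scalar case; cf. \cite{GN07}, \cite{HJKP90}.

\begin{proposition}\label{pr:others}
Suppose that $\cS$ is not safe for Euclidean norms. Among the data with $\bb_{\cS}=\bA_{\cS}\bx_0$, there are some for which $\bx_0$ is not a global minimizer of $(P_2)$, and some for which the error of $(P_3)$ is arbitrarily large.
\end{proposition}

\begin{IEEEproof}
Pick $\bv=\bA\bu$ with $\kappa:=\sum_{i\in\cSb}\|\bv_i\|_2-\sum_{i\in\cS}\|\bv_i\|_2>0$, and let $\bb_{\cSb}:=\bA_{\cSb}(\bx_0+\tau\bu)$. The $(P_2)$ cost at $\bx_0$ exceeds that at $\bx_0+\tau\bu$ by $\tau\kappa/\delta+O(\tau^2)$, which is positive for small $\tau>0$.

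The $(P_3)$ cost at $\bx_0+\tau\bu$ is at most $\lambda\tau\sum_{i\in\cS}\|\bv_i\|_2$. At any $\bx$, it is at least $\lambda\tau\sum_{i\in\cSb}\|\bv_i\|_2-\lambda\sum_i\|\bA_i(\bx-\bx_0)\|_2-k\lambda^2/2$. Every minimizer $\hat{\bx}$ therefore satisfies $\sum_i\|\bA_i(\hat{\bx}-\bx_0)\|_2\geq\tau\kappa-k\lambda/2$, which diverges with $\tau$.
\end{IEEEproof}

\begin{remark}[Separability versus convexity]
It does matter that the cost is a sum over sensors. Let $\mathbf{C}$ have null space $\range(\bA)$, and suppose only that it is injective on vectors with at most $t$ nonzero blocks. Take the norm whose unit ball is the convex hull of all such vectors $\mathbf{e}$ with $\|\mathbf{C}\mathbf{e}\|_2=1$. Since the Euclidean ball is strictly convex, each of these $\mathbf{e}$ is the only point of the hull that is mapped to $\mathbf{C}\mathbf{e}$. Minimizing this norm of $\bb-\bA\bx$ thus corrects any $t$ faults. No efficient way to evaluate the norm is implied.
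\end{remark}

\section{Limits of Concave Surrogates}\label{sec:concave}
For $p<1$, problem \eqref{eq:Qp} is non-convex, and the results below refer to its global minimizers. Define
\begin{equation}\label{eq:cp}
h(\ell,\rho):=\frac{(1+\ell\rho)^2}{1+\ell\rho^2},\qquad
c_p(\beta):=\max_{1\leq\ell\leq\beta/(1-\beta)}h\big(\ell,\ell^{-1/p}\big).
\end{equation}
Here $\ell$ should be read as the number of reliable sensors with nonzero gain per unreliable sensor, and $\rho$ as their relative gain. The next lemma, proved in the Appendix, shows that no other pattern of magnitudes needs to be considered.

\begin{lemma}\label{le:profile}
Let $\beta\in(1/2,1)$ and $|\cS|\geq\beta k$. If $r_1,\ldots,r_k\geq0$ satisfy $\sum_{i\in\cS}r_i^p\leq\sum_{i\in\cSb}r_i^p$, then
\begin{equation*}
\Big(\sum_ir_i\Big)^2\leq(1-\beta)\,c_p(\beta)\,k\sum_ir_i^2.
\end{equation*}
\end{lemma}

Achievability will follow the route of \cite{St09}, which relies on Gordon's escape theorem.

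\begin{lemma}[\cite{Go88}; see also {\cite[Cor.~3.3]{CRPW12}}]\label{le:gordon}
Let $\mathcal{K}$ be a closed subset of the Euclidean unit sphere, and $w:=\E[\sup_{\bv\in\mathcal{K}}\boldsymbol{\xi}^T\bv]$ for a standard Gaussian vector $\boldsymbol{\xi}$. If $w<\sqrt{M-1}$, a uniformly random subspace of codimension $M$ meets $\mathcal{K}$ with probability at most $\exp(-(\sqrt{M-1}-w)^2/2)$.
\end{lemma}

\begin{theorem}[Largest robust rate]\label{th:power}
For all $\beta\in(1/2,1)$ and $p\in(0,1]$, it holds that $\gamma_p(\beta)=\Gamma$, where
\begin{equation}\label{eq:gammap}
\Gamma:=1-(1-\beta)\,c_p(\beta).
\end{equation}
More precisely:\\
(a) For each $\gamma_0>\Gamma$ there is a $c>0$ such that, for all large $k$, every design of rate at least $\gamma_0$ has $\phi(\lceil\beta k\rceil)\leq3e^{-ck}$.\\
(b) Fix $\gamma<\Gamma$ and $m>2(\sqrt{1-\gamma}-\sqrt{1-\Gamma})^{-2}$. Let the norms be Euclidean, and let $\bA$ have rate $\gamma$ and independent standard Gaussian entries. With probability tending to one as $k\rightarrow\infty$, \eqref{eq:safe} is strict for all $\bv\neq\mathbf{0}$ and all $|\cS|\geq\beta k$.
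\end{theorem}

\begin{IEEEproof}
(a) Write $\epsilon:=1-\beta$. Let $\ell$ attain the maximum in \eqref{eq:cp}, and take $0<\rho<\ell^{-1/p}$. Let $(\sigma,R)$ equal $(-1,1)$, $(+1,\rho)$, and $(+1,0)$ with probabilities $\epsilon$, $\epsilon\ell$, and $\beta-\epsilon\ell$, respectively. Then \eqref{eq:tilt} and \eqref{eq:q} hold with
\begin{equation*}
\theta=\frac{1-\ell\rho^p}{1+\ell\rho^p}>0,\qquad q=1-\epsilon\,h(\ell,\rho).
\end{equation*}
As $\rho\uparrow\ell^{-1/p}$, the value of $q$ tends to $\Gamma$. Fix $\rho$ so that $q<\gamma_0$. Lemma~\ref{le:deficiency} bounds $\Pr(\cS\textrm{ is safe})$ by $e^{-ck}$, with $c:=\theta^4(\gamma_0-q)^2/8$. Since $\Pr(|\cS|\geq\beta k)\rightarrow1/2$, the claim follows from \eqref{eq:fraction}.

(b) By Lemma~\ref{le:profile}, it suffices that $\range(\bA)$ miss the set $\mathcal{K}$ of unit vectors with $\sum_i\|\bv_i\|_2\leq\sqrt{(1-\Gamma)k}$. For $\bv\in\mathcal{K}$, the Cauchy--Schwarz inequality gives
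\begin{equation*}
\boldsymbol{\xi}^T\bv\leq\sum_i\|\boldsymbol{\xi}_i\|_2\|\bv_i\|_2\leq\sqrt{(1-\Gamma)km}+\Big(\sum_i\big(\|\boldsymbol{\xi}_i\|_2-\sqrt{m}\big)^2\Big)^{1/2}.
\end{equation*}
Each term of the last sum has mean at most $\E[(\|\boldsymbol{\xi}_i\|_2^2-m)^2]/m=2$. Hence $w\leq\sqrt{(1-\Gamma)km}+\sqrt{2k}$. The subspace $\range(\bA)$ is uniformly distributed with codimension $M=(1-\gamma)km$. By the choice of $m$, the difference $\sqrt{M-1}-w$ is at least a positive multiple of $\sqrt{k}$ for large $k$, and Lemma~\ref{le:gordon} applies.
\end{IEEEproof}

For $p=1$, one has $h(\ell,1/\ell)=4\ell/(1+\ell)$ and $c_1(\beta)=4\beta$. Thus \eqref{eq:gammap} reduces to \eqref{eq:gamma1}, and part (b) to the known condition (c2). For $p=1/2$, the substitution $y=1/\ell$ turns the objective in \eqref{eq:cp} into $(1+y)/(1-y+y^2)$, which peaks at $y=\sqrt{3}-1$. Therefore
\begin{equation*}
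\gamma_{1/2}(\beta)=1-\Big(1+\frac{2}{\sqrt{3}}\Big)(1-\beta)\quad\textrm{for }\beta\geq\frac{1}{\sqrt{3}}.
\end{equation*}
Some values are listed in Table~\ref{tbl:rates}.

\begin{table}[!ht]
\caption{Largest rate over all matrices and norms.}\label{tbl:rates}
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
\textbf{Reliable fraction $\beta$} & \textbf{0.6} & \textbf{0.7} & \textbf{0.8} & \textbf{0.9}\\
\hline
Convex per-sensor costs & 0.040 & 0.160 & 0.360 & 0.640\\
\eqref{eq:Qp} with $p=1/2$ & 0.138 & 0.354 & 0.569 & 0.785\\
Identifiability limit $2\beta-1$ & 0.200 & 0.400 & 0.600 & 0.800\\
\hline
\end{tabular}
\end{table}

\begin{remark}[\eqref{eq:Qp} versus identifiability]
At $\ell=1$, the objective in \eqref{eq:cp} equals $2$ and has derivative $1$. Hence $c_p(\beta)>2$, and $\gamma_p(\beta)<2\beta-1$ for every $p>0$. In terms of $\rho=\ell^{-1/p}$, the objective is $(1+\rho^{1-p})^2/(1+\rho^{2-p})$. As $p\rightarrow0$, this converges uniformly on $[0,1]$ to a function bounded by $2$. The limit (c1) is thus approached, but no exponent attains it.
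\end{remark}

\section{Conclusions}\label{sec:conclusions}
The threshold $(1+\sqrt{\gamma})/2$, previously a sufficient condition for one random ensemble, was shown to be the limit of robust sensing with convex per-sensor costs. Choosing the matrix, the block length, or the norms can save at most $O(\sqrt{t\log t})$ of the $4t(1-t/k)$ redundant sensors. The only property of the matrix that the proof uses is that silencing a sensor costs at most $m$ dimensions. The same argument gave the exact limit for all concave power costs.

Two questions remain open. The rates found here are attained as the block length grows, and the best rate for a fixed $m$ may be smaller. Also, the true order of the correction term in Theorem~\ref{th:redundancy} has not been determined.

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{pr:convex}]
Let $f_i'(\bz):=\lim_{\tau\downarrow0}f_i(\tau\bz)/\tau$. By convexity, $f_i'$ is sublinear and $0\leq f_i'\leq f_i$. Hence $|\bz|_i:=f_i'(\bz)+f_i'(-\bz)$ is a seminorm.

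Let $\cS$ be exact and $\bv=\bA\bu$. Take $\bx_0=\mathbf{0}$, $\bb_{\cS}=\mathbf{0}$, and $\bb_{\cSb}=\bv_{\cSb}$. Comparing the costs at $\mathbf{0}$ and at $\tau\bu$ for $0<\tau<1$, and using convexity, gives
\begin{equation*}
\sum_{i\in\cSb}f_i(\bv_i)\leq(1-\tau)\sum_{i\in\cSb}f_i(\bv_i)+\sum_{i\in\cS}f_i(-\tau\bv_i).
\end{equation*}
Rearrange, divide by $\tau$, let $\tau\downarrow0$, and add the same inequality for $-\bv$. The result is
\begin{equation}\label{eq:seminorm}
\sum_{i\in\cSb}|\bv_i|_i\leq\sum_{i\in\cSb}\big(f_i(\bv_i)+f_i(-\bv_i)\big)\leq\sum_{i\in\cS}|\bv_i|_i.
\end{equation}

It remains to turn the seminorms into norms. If sensor $i$ belongs to every exact set, add $\|\cdot\|_2$ to $|\cdot|_i$; this preserves \eqref{eq:seminorm}. Suppose now that $|\bv_i|_i=0$ for all $i$. Then $\bv_i=\mathbf{0}$ for the sensors just modified. Any other sensor lies outside some exact set, so its block vanishes by \eqref{eq:seminorm} and the positivity of $f_i$. Thus $\bv=\mathbf{0}$.

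Let $\boldsymbol{\Pi}_i$ be the orthogonal projector whose null space is $\{\bz:|\bz|_i=0\}$. By the previous paragraph, the blocks $\boldsymbol{\Pi}_i\bA_i$ form a matrix of rank $n$. Equip it with the norms $\|\bz\|_{(i)}:=|\bz|_i+\|\bz-\boldsymbol{\Pi}_i\bz\|_2$. Since $\|\boldsymbol{\Pi}_i\bv_i\|_{(i)}=|\bv_i|_i$, inequality \eqref{eq:seminorm} says that every exact set is safe for this design.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:profile}]
Assume that not all $r_i$ are zero, and put $\epsilon:=1-\beta$. Let $Z:=r_I$ for a uniformly random index $I$. Using auxiliary randomness, enlarge the event $\{I\in\cSb\}$ to an event $\mathcal{E}$ of probability exactly $\epsilon$. The hypothesis implies
\begin{equation}\label{eq:constraint}
\beta\,\E[Z^p\,|\,\bar{\mathcal{E}}]\leq\epsilon\,\E[Z^p\,|\,\mathcal{E}].
\end{equation}
Scale $Z$ so that $\E[Z]=\E[Z^2]$. Then $(\E[Z])^2/\E[Z^2]=\E[2Z-Z^2]$, and this must be bounded by $\epsilon c_p(\beta)$. Two modifications of $Z$ follow. Each preserves \eqref{eq:constraint} and does not decrease $\E[2Z-Z^2]$.

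On $\mathcal{E}$, replace $Z$ by $a:=\E[Z\,|\,\mathcal{E}]$, which is positive by \eqref{eq:constraint}. Both requirements hold by Jensen's inequality.

On $\bar{\mathcal{E}}$, write $2Z-Z^2=\varphi(Z^p)$ with $\varphi(z):=2z^{1/p}-z^{2/p}$, and let $z_0:=(2(1-p)/(2-p))^p$. Differentiation shows that $\varphi$ is concave for $z^{1/p}\geq(1-p)/(2-p)$, and hence on $[z_0,\infty)$. For $p<1$, it also shows that $\varphi(z)/z$ is maximized at $z_0$, so the tangent at $z_0$ passes through the origin and lies above $\varphi$. Let $\hat{\varphi}$ equal this tangent on $[0,z_0]$, and $\varphi$ elsewhere; for $p=1$, simply $\hat{\varphi}=\varphi$. Then $\hat{\varphi}$ is a concave majorant of $\varphi$. With $\bar{z}:=\E[Z^p\,|\,\bar{\mathcal{E}}]$, Jensen's inequality gives $\E[\varphi(Z^p)\,|\,\bar{\mathcal{E}}]\leq\hat{\varphi}(\bar{z})$. This bound is attained if $Z^p$ has conditional mean $\bar{z}$ and takes only the values $0$ and $\max\{\bar{z},z_0\}$. Replace $Z$ on $\bar{\mathcal{E}}$ accordingly.

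The resulting variable $Z'$ takes the values $a$, $a\rho$, and $0$ with probabilities $\epsilon$, $\epsilon\ell$, and $\beta-\epsilon\ell$, for some $\rho\geq0$ and $0\leq\ell\leq\beta/\epsilon$. Condition \eqref{eq:constraint} becomes $\ell\rho^p\leq1$. Furthermore,
\begin{equation*}
\E[2Z-Z^2]\leq2\,\E[Z']-\E[(Z')^2]\leq\frac{(\E[Z'])^2}{\E[(Z')^2]}=\epsilon\,h(\ell,\rho).
\end{equation*}
If $\ell\leq1$, the Cauchy--Schwarz inequality gives $h(\ell,\rho)\leq1+\ell\leq h(1,1)\leq c_p(\beta)$. If $\ell>1$, then $\rho\leq\ell^{-1/p}<1$. Since $\partial h/\partial\rho$ has the sign of $1-\rho$, it follows that $h(\ell,\rho)\leq h(\ell,\ell^{-1/p})\leq c_p(\beta)$.
\end{IEEEproof}

\end{document}
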